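# Optimal Approximation for Constrained Vaccine Design from a Local Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Peptide vaccine design calls for $k$ mutually dissimilar items of large submodular value. This problem contains maximum independent set, so Dai and Gifford measure a design against the best one that is independent in a power $G^p$ of the similarity graph. For every $p\ge2$, their bounds place the optimal ratio between $1/2$ and $1-1/e$. We determine it for every $p\ge4$. It is $1-1/e$ for general monotone submodular objectives. For the diminishing returns objective with a sublinear utility, it is the Poisson concavity ratio of that utility. These are also the optimal ratios without dissimilarity constraints, and they hold on every graph. The proof rests on a sharp criterion for the Lovász Local Lemma: the union bound need only hold in each ball of radius two.

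## 1 Introduction

A peptide vaccine should give each person several displayed peptides, and these should differ enough that they do not fail together. Dai and Gifford (2023) express the first goal as a monotone submodular objective. They express the second by requiring the design to be an independent set in a similarity graph $G$.

Unless P = NP, no constant factor can be guaranteed against the best independent set. Dai and Gifford therefore introduce $S_p^*$, the best design whose members are more than $p$ steps apart in $G$. They show that greedy selection attains half the value of $S_2^*$, and that exceeding $1-1/e$ is NP-hard. Their hardness proof uses a graph with no edges. It thus leaves open whether the dissimilarity constraints cost anything once the benchmark is well separated.

### 1.1 Our contribution

We show that against $S_4^*$ they cost nothing (Theorem 3). On any graph, a polynomial time algorithm attains $1-1/e-\epsilon$ for any monotone submodular objective. For the diminishing returns objective with utility $U$, it attains $\alpha_U-\epsilon$, where $\alpha_U$ is the Poisson concavity ratio. Both ratios match known hardness results. For the utility $\min(x,5)$ in Dai and Gifford's main SARS-CoV-2 comparison, the guarantee against $S_4^*$ rises from $0.5$ to $0.824$.

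The main ingredient is a local union bound (Theorem 1). Vertex weights that sum to less than 1 in every ball of radius two satisfy Shearer's condition, the exact condition for the Lovász Local Lemma. This criterion is linear and loses no constant factor. We can therefore optimize over it and then round without loss (Theorem 2).

We do not determine the optimal ratio for $p=2$ or $p=3$. We show that four is the least power at which negatively dependent rounding of our kind is always possible (Theorem 5). Against $S_2^*$ we obtain $1-1/\sqrt{2T}-\epsilon$ for the utility $\min(x,T)$, whose distance from 1 has the optimal order (Theorem 4).

### 1.2 Related work

Fahrbach et al. (2024) use a closely related bicriteria greedy algorithm for diverse data selection, again with factor $1/2$. To our knowledge, no published algorithm improves on $1/2$ on general graphs for any fixed $p$. Without pairwise constraints, the optimal ratio is $1-1/e$ for submodular objectives (Nemhauser and Wolsey 1978; Feige 1998) and $\alpha_U$ for concave coverage (Barman, Fawzi, and Fermé 2021).

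Shearer (1985) found the exact condition for the local lemma and the distribution that makes it tight; see also Scott and Sokal (2005). Sufficient conditions include the cluster expansion criterion (Bissacot et al. 2011) and a recent hierarchy of local lemmas (arXiv:2612.28048). We are not aware of an earlier statement of the radius two criterion.

Our rounding builds on known ideas. Qiu and Singla (2022), extending Christofides and Vaggelatou (2004), show that weak negative regression suffices for lossless submodular rounding. Shearer's distribution is used for such a comparison on matchings in arXiv:2612.27898, with fractional degrees below $1/4$. We describe this distribution through heaps (Cartier and Foata 1969; Viennot 1986), which are equivalent to the stable set sequences of Kolipaka and Szegedy (2011). Theorem 1 is what allows these tools to be applied without scaling the fractional solution down by a constant.

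### 1.3 Presentation

Section 2 states the local union bound and the rounding theorem. Section 3 gives the algorithms, Section 4 examines their optimality, and Section 5 discusses what remains open. Appendix A contains the proofs, each preceded by a sketch.

## 2 A local union bound enables lossless rounding

### 2.1 Preliminaries

Let $G$ be a graph on a set $V$ of $n$ candidates. Write $N(v)$ for the neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $B(v)$ for the vertices at distance at most two from $v$. Distances are always measured in $G$. For $x\in\mathbb R^V$, write $x(A)=\sum_{v\in A}x_v$.

The objective $F:2^V\to\mathbb R^{\ge0}$ is monotone and submodular, has $F(\emptyset)=0$, and is given by a value oracle. A *design* is an independent set of $G$ of size at most $k$, where $1\le k\le n$. Let $S_p^*$ maximize $F$ among designs whose members have pairwise distance greater than $p$. For a set function $f$, let $\bar f(x)$ be the expected value of $f$ on a set that contains each $v$ independently with probability $x_v$.

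The diminishing returns objective is
$$F_U(S)=\sum_{m\in\mathcal M}w(m)\,\mathbb E\Big[U\Big(\sum_{v\in S}D_{v,m}\Big)\Big].$$
Here $w(m)\ge0$ is the frequency of genotype $m$. For each $m$, the display indicators $D_{v,m}$ are independent, with given means $c_{v,m}$. The utility $U$ is concave and non-decreasing, with $U(0)=0<U(1)$. Only its values at integers matter, so we take it to be linear between integers. Its *Poisson concavity ratio* is
$$\alpha_U=\inf_{j\in\{1,2,\dots\}}\frac{\mathbb E[U(\mathrm{Poi}(j))]}{U(j)}.$$
For $U_T(x)=\min(x,T)$ with integer $T\ge1$, this equals $1-T^Te^{-T}/T!$ (Barman, Fawzi, and Fermé 2021).

### 2.2 Greedy selection gains nothing from a more separated benchmark

Take two genotypes of weight 1 and peptides $a_i,b_i,c_i$ for $1\le i\le T$. The first genotype displays the $a_i$ and $c_i$, and the second displays the $b_i$. The only edges are $a_ib_i$, and $k=2T$.

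Under $U_T$, greedy selection may take all the $a_i$ and end with value $T$. The $b_i$ and $c_i$ together have value $2T$ and are independent in every power of $G$. A different algorithm is therefore needed for every $p$ and every $T$.

### 2.3 The union bound only needs to hold within distance two

For weights $x\ge0$ and $W\subseteq V$, define
$$Z(W)=\sum_{\substack{I\subseteq W\\ I\text{ independent}}}\ \prod_{v\in I}(-x_v).$$
*Shearer's condition* is that $Z(W)>0$ for all $W$.

**Theorem 1.** *Suppose $x\ge0$ and $x(B(v))<1$ for every $v\in V$. Then for all $W\subseteq V$ and $v\in V$ we have $Z(W)>0$ and*
$$Z(W)\ \ge\ \big(1-x(B(v)\cap W)\big)\,Z(W\setminus N[v]).\tag{1}$$

Combined with Shearer's lemma, this has a simple reading. Suppose events have dependency graph $G$, and their probabilities sum to less than 1 in every ball of radius two. Then with positive probability none of them occurs.

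Disjoint events on a clique show that the constant 1 is optimal. The tree in the proof of Theorem 5 shows that radius one does not suffice.

### 2.4 Fractional designs can be rounded without loss

A random set $X$ has *weak negative regression* if
$$\operatorname{Cov}\big(\mathbb 1_{v\in X},\,g(X\setminus\{v\})\big)\le0$$
for every $v$ and every non-decreasing set function $g$.

**Theorem 2.** *Let $\sigma>0$, and suppose $x\ge0$ and $x(B(v))\le1-\sigma$ for every $v$. There is a random independent set $X$ of $G$ such that:*

1. *$\Pr[v\in X]=x_v$ for every $v$, and $X$ has weak negative regression.*
2. *$\mathbb E[f(X)]\ge\bar f(x)$ for every submodular $f:2^V\to\mathbb R$.*
3. *Algorithm 1 below returns an independent set whose law is within total variation distance $2n\,x(V)/(\sigma L)$ of the law of $X$.*

Any two vertices of $B(v)$ are at distance at most four. The indicator vector of $S_4^*$ therefore lies in the polytope
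$$Q=\{y\ge0:\ y(V)\le k,\ \ y(B(v))\le1\text{ for all }v\}.$$
Theorem 2 applies to every point of $Q$ after an arbitrarily small rescaling.

## 3 Methods

### 3.1 A relax and round approach attains the optimal ratio

The rounding procedure keeps a list of vertices, with repetitions allowed. An entry $v$ is *exposed* if no later entry belongs to $N[v]$. The exposed entries form an independent set. A new entry hides the entries it conflicts with, and they can reappear when it is deleted.

> **Algorithm 1: Rounding**
>
> **Input:** a graph $G$, weights $x$, and a positive integer $L$.
>
> 1. Start with the empty list. Draw $\tau$ uniformly from $\{0,\dots,L-1\}$.
> 2. Repeat $\tau$ times: draw a uniform vertex $v$ and flip a fair coin.
>    - On heads, append $v$ with probability $x_v$.
>    - On tails, delete the exposed entry $v$ if there is one.
> 3. Return the exposed entries.

For the diminishing returns objective we use the relaxation
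$$\Lambda(y)=\sum_{m\in\mathcal M}w(m)\,U\Big(\sum_{v}c_{v,m}y_v\Big).$$
It is concave and piecewise linear, so it can be maximized over $Q$ by linear programming.

> **Algorithm 2: Design**
>
> **Input:** $G$, $k$, the objective, and $\epsilon\in(0,1)$. Set $\delta=\epsilon/4$.
>
> 1. If $k<4\delta^{-2}\ln(1/\delta)$, return the best design by enumeration.
> 2. For $F_U$, let $y$ maximize $\Lambda$ over $Q$. For a general $F$, obtain $y\in Q$ by the continuous greedy algorithm.
> 3. Run Algorithm 1 with $x=(1-\delta)y$ and $L=\lceil2nk^2/\delta^2\rceil$.
> 4. Return the resulting set, keeping only its first $k$ elements if it has more.

**Runtime analysis.** Steps 2–4 take time polynomial in the input size and $1/\epsilon$, with no assumption on the degrees of $G$. Enumeration occurs only for small $k$ and examines $n^{O(\delta^{-2}\log(1/\delta))}$ sets. The algorithm thus runs in polynomial time for each fixed $\epsilon$.

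**Approximation ratio.** The following is our main result.

**Theorem 3.** *On every graph, Algorithm 2 returns a design $\hat S$ with the following guarantees.*

1. *For a monotone submodular objective $F$,*
$$\mathbb E[F(\hat S)]\ge(1-1/e-\epsilon)\,F(S_4^*).$$
2. *For a diminishing returns objective $F_U$,*
$$\mathbb E[F_U(\hat S)]\ge(\alpha_U-\epsilon)\,F_U(S_4^*).$$

The same bounds hold against $S_p^*$ for all $p\ge4$, since the benchmark value does not increase with $p$. Returning the better of $\hat S$ and the greedy design also preserves Dai and Gifford's guarantees.

### 3.2 High redundancy permits a ratio near one against the square

Against $S_2^*$ we impose only the constraints $y(N[v])\le1$ and $y(V)\le k$. We round with competing exponential clocks, a weighted form of Matérn's (1960) second hard-core process. This rounding is not lossless, but it keeps the variance of each hit count within twice its mean.

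**Theorem 4.** *For every fixed $\epsilon>0$, there is a randomized polynomial time algorithm that, for any graph and any integer $T\ge1$, returns a design $\hat S$ with*
$$\mathbb E[F_{U_T}(\hat S)]\ge\Big(1-\frac1{\sqrt{2T}}-\epsilon\Big)F_{U_T}(S_2^*).$$

## 4 Results

### 4.1 The ratios against the fourth power cannot be improved

When $G$ has no edges, every $S_p^*$ is the optimum under the cardinality constraint alone. Exceeding $1-1/e$ by a constant then requires superpolynomially many oracle queries (Nemhauser and Wolsey 1978). It is also NP-hard for coverage functions (Feige 1998).

For each fixed $U$ with $U(j)=o(j)$, exceeding $\alpha_U$ by a constant is NP-hard, even when all credences are 0 or 1 (Barman, Fawzi, and Fermé 2021, Theorem 1). For these objectives, Theorem 3 is therefore optimal for every $p\ge4$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The table lists the guarantees for $U_T$, rounded down and without $\epsilon$.

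| Threshold $T$ | 1 | 3 | 5 | 8 | 20 |
|---|---|---|---|---|---|
| Greedy, against $S_p^*$ for any $p\ge2$ | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Better of greedy and Theorem 4, against $S_2^*$ | 0.5 | 0.591 | 0.683 | 0.750 | 0.841 |
| Theorem 3, against $S_4^*$ (optimal) | 0.632 | 0.775 | 0.824 | 0.860 | 0.911 |

Since $1-\alpha_{U_T}\sim1/\sqrt{2\pi T}$, the loss in Theorem 4 is asymptotically within a factor $\sqrt\pi$ of the least possible.

### 4.2 The rounding does not extend to smaller powers

Let $x$ be a convex combination of indicator vectors of sets independent in $G^4$. Applying Theorem 2 to $(1-\sigma)x$ and letting $\sigma\to0$ along a subsequence gives a rounding of $x$ with properties 1 and 2. For smaller powers this fails.

**Theorem 5.**

1. *There are a tree $G$ and a convex combination $x$ of sets independent in $G^3$ such that no random independent set of $G$ with marginals $x$ has weak negative regression.*
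2. *There are a graph $G$, a convex combination $x$ of sets independent in $G^2$, and a coverage function $F$ such that every random independent set $X$ of $G$ with marginals $x$ has $\mathbb E[F(X)]<\bar F(x)$.*

## 5 Discussion

Against the best design that is independent in $G^4$, arbitrary dissimilarity constraints leave the optimal approximation ratio unchanged. The result also applies in any metric space. Joining points at distance at most $r$ gives a solution with pairwise distances above $r$. It competes, at the optimal ratio, with all solutions whose pairwise distances exceed $4r$.

The guarantees are worst case, and we have not tested the algorithms on peptide data. On some graphs $S_4^*$ is much less valuable than $S_2^*$. The optimal ratios for $p=2$ and $p=3$ remain open, since Theorem 5 rules out certain roundings but is not a hardness result.

## A Proofs

### A.1 Proof of Theorem 1

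*Proof sketch.* We take a union bound over $N[v]$. Conditioning on the rest of the graph inflates the term of each $u\in N[v]$, and we charge the inflation to the neighbors $w$ of $u$ outside $N[v]$. A vertex $w$ adjacent to much of $N[v]$ is charged often. But deleting $N[v]$ also frees much of the weight in $B(w)$, so by induction each charge is small. The two effects cancel, and $w$ pays exactly $x_w$.

*Proof.* Splitting independent sets according to whether they contain $u\in A$ gives
$$Z(A)=Z(A\setminus\{u\})-x_uZ(A\setminus N[u]).\tag{2}$$

We induct on $|W|$, proving both claims for all $v\in V$ together. The case $W=\emptyset$ is immediate. Let $W\ne\emptyset$, and assume the claims for all proper subsets of $W$. By (2), $Z$ is then non-increasing under inclusion on the subsets of $W$.

It suffices to prove (1) when $W\cap N[v]\ne\emptyset$. Indeed, taking $v\in W$ then gives $Z(W)>0$, and positivity makes (1) trivial when $W\cap N[v]=\emptyset$. Put
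$$C=W\cap N[v]\neq\emptyset,\qquad W_0=W\setminus N[v].$$

**Step 1: a union bound over $C$.** Add the vertices of $C$ to $W_0$ one at a time. By (2) and monotonicity, adding $u$ lowers $Z$ by at most $x_uZ(W_0\setminus N[u])$. Hence
$$\frac{Z(W)}{Z(W_0)}\ge1-\sum_{u\in C}x_u\frac{Z(W_0\setminus N[u])}{Z(W_0)}.\tag{3}$$

**Step 2: the inflation of one term.** For $w\in W_0$, let $a(w)=x(N(w)\cap C)$. Fix $u\in C$ with $x_u>0$. We claim that
$$\frac{Z(W_0\setminus N[u])}{Z(W_0)}\le1+\sum_{w\in N(u)\cap W_0}\frac{x_w}{a(w)}.\tag{4}$$

List $N(u)\cap W_0$ as $w_1,\dots,w_r$ so that the numbers $a_i=a(w_i)$ are non-increasing. Each is at least $x_u>0$. Set
$$W_i=W_0\setminus\{w_1,\dots,w_i\},\qquad s_i=x_{w_1}+\dots+x_{w_i},\qquad\rho_i=Z(W_i)/Z(W_0).$$

The ball $B(w_i)$ contains $N(w_i)\cap C$. It also contains $w_1,\dots,w_i$, since these are all adjacent to $u$. These two sets are disjoint from each other and from $W_i$. As $x(B(w_i))<1$, it follows that
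$$1-x(B(w_i)\cap W_i)\ge a_i+s_i.$$
The induction hypothesis for $W_i$, with center $w_i$, now gives $Z(W_i\setminus N[w_i])\le Z(W_i)/(a_i+s_i)$. By (2),
$$Z(W_{i-1})=Z(W_i)-x_{w_i}Z(W_i\setminus N[w_i])\ge Z(W_i)\,\frac{a_i+s_{i-1}}{a_i+s_i}.$$
Equivalently,
$$\rho_i\le\rho_{i-1}+\frac{\rho_{i-1}\,x_{w_i}}{a_i+s_{i-1}}.\tag{5}$$

We show by induction on $i$ that $\rho_i\le1+\sum_{j\le i}x_{w_j}/a_j$. This holds for $i=0$. If it holds for $i-1$, then the ordering of the $a_j$ gives $\rho_{i-1}\le(a_i+s_{i-1})/a_i$. Substituting this into the last term of (5) gives $\rho_i\le\rho_{i-1}+x_{w_i}/a_i$, as required. The case $i=r$ is (4).

**Step 3: summing the charges.** By (4), the sum in (3) is at most
$$x(C)+\sum_{\substack{w\in W_0\\a(w)>0}}\frac{x_w}{a(w)}\sum_{u\in N(w)\cap C}x_u\ =\ x(C)+\sum_{\substack{w\in W_0\\a(w)>0}}x_w.$$
Every $w$ with $a(w)>0$ has a neighbor in $N[v]$, so it lies in $B(v)$. The right side is therefore at most $x(B(v)\cap W)$, which proves (1). ∎

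### A.2 Proof of Theorem 2

*Proof sketch.* Theorem 1 shows that the list in Algorithm 1 has a stationary distribution of small expected length. The exposed entries of a stationary list form the set $X$, which has Shearer's distribution. Conditioning on $v\in X$ amounts to appending $v$, which can only hide other entries. A run from the empty list differs from a stationary run only while an initial entry of the latter is exposed, and such entries are soon deleted.

*Proof.* **The distribution.** Call two lists equivalent if they are related by swaps of consecutive entries that are distinct and non-adjacent in $G$. An equivalence class is a *heap*. For a heap $H$, let $|H|$ be its length, $x^H$ the product of the weights of its entries, and $\operatorname{top}(H)$ its set of exposed vertices.

These quantities are well defined on heaps, as are concatenation and deletion of an exposed entry. The map $H\mapsto Hv$ is a bijection from all heaps to the heaps in which $v$ is exposed, and
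$$\operatorname{top}(Hv)=(\operatorname{top}(H)\setminus N[v])\cup\{v\}.\tag{6}$$

Let $q(t)$ be the polynomial $Z(V)$ evaluated at the weights $tx$. The identity of Cartier and Foata (1969) states that, as formal power series,
$$\sum_Hx^Ht^{|H|}=\frac1{q(t)}.$$
By Theorem 1, $q$ has no zero in $[0,1]$. By Pringsheim's theorem, a series with non-negative coefficients and finite radius of convergence $R$ is singular at $t=R$. Our series therefore has radius of convergence greater than 1, and $\pi(H)=Z(V)x^H$ is a probability distribution. Differentiating and applying (1) gives
$$\mathbb E_\pi|H|=-\frac{q'(1)}{q(1)}=\sum_vx_v\frac{Z(V\setminus N[v])}{Z(V)}\le\frac{x(V)}\sigma.\tag{7}$$
Let $X=\operatorname{top}(H)$ with $H\sim\pi$.

**Property 1.** Since $\pi(Hv)=x_v\pi(H)$, equation (6) gives, for every set function $g$,
$$\mathbb E\big[\mathbb 1_{v\in X}\,g(X\setminus\{v\})\big]=x_v\,\mathbb E\big[g(X\setminus N[v])\big].$$
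Taking $g=1$ gives the marginals. For non-decreasing $g$, the right side is at most $x_v\mathbb E[g(X\setminus\{v\})]$. This is weak negative regression.

**Property 2.** This follows from property 1 by Theorem 1.3 of Qiu and Singla (2022). We include the short argument. Number the vertices $1,\dots,n$ and write $[i]=\{1,\dots,i\}$. Let $R$ contain each $v$ with probability $x_v$, independently of the other vertices and of $X$. Put $Y_i=(X\cap[i])\cup(R\setminus[i])$. For $A\subseteq[i-1]$, define
$$g_i(A)=\mathbb E\big[f(A\cup\{i\}\cup(R\setminus[i]))-f(A\cup(R\setminus[i]))\big].$$
Submodularity makes $g_i$ non-increasing, so property 1 gives
$$\mathbb E[f(Y_i)]-\mathbb E[f(Y_{i-1})]=\mathbb E\big[(\mathbb 1_{i\in X}-x_i)\,g_i(X\cap[i-1])\big]\ge0.$$
Summing over $i$ proves the claim, since $Y_0=R$ and $Y_n=X$.

**Property 3.** A step of Algorithm 1 moves from $H$ to $Hv$ with probability $x_v/(2n)$, and back with probability $1/(2n)$. Thus $\pi$ satisfies detailed balance and is stationary.

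Run two copies with the same random choices: $H_t$ from the empty heap, and $H'_t$ from an independent sample of $\pi$. We maintain a factorization $H'_t=K_tH_t$, starting with $K_0=H'_0$.

- Appending $v$ acts on $H_t$ in both copies.
- If $v$ is exposed in $H_t$, then the same entry is exposed in $K_tH_t$. A deletion of $v$ removes it from both.
- If $v$ is exposed in $K_tH_t$ but not in $H_t$, then the exposed entry lies in $K_t$. A deletion of $v$ shortens $K_t$ and leaves $H_t$ unchanged.

In all other cases neither copy changes. So $|K_t|$ never increases. Whenever the two exposed sets differ, it decreases at the next step with probability at least $1/(2n)$. By (7),
$$\sum_{t\ge0}\Pr[\operatorname{top}(H_t)\ne\operatorname{top}(H'_t)]\le2n\,\mathbb E|K_0|\le\frac{2n\,x(V)}\sigma.$$
Each $\operatorname{top}(H'_t)$ has the law of $X$. Averaging over $t\in\{0,\dots,L-1\}$ proves the bound. ∎

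### A.3 Proof of Theorem 3

*Proof sketch.* The fractional point already has the required value, and Theorem 2 preserves it. Theorem 2 also gives a Chernoff bound on the size of the rounded set, so little is lost in enforcing the cardinality constraint.

*Proof.* The output is always a design. Enumeration returns value at least $\mathrm{OPT}=F(S_4^*)$, so assume $k\ge4\delta^{-2}\ln(1/\delta)$. Let $\alpha=1-1/e$ in case 1. In case 2, let $\alpha=\alpha_U$ and $F=F_U$.

**The fractional point.** We first show that
$$\mathbb E[\bar F(y)]\ge(\alpha-\delta)\,\mathrm{OPT}.\tag{8}$$

In case 1 we use the guarantee of continuous greedy (Vondrák 2008; Călinescu et al. 2011). Let $P\subseteq[0,1]^V$ be a down-closed polytope that admits efficient linear optimization. In time polynomial in the input size and $1/\delta$, the algorithm finds $y\in P$ with
$$\mathbb E[\bar F(y)]\ge(1-1/e-\delta)\max\{F(S):\mathbb 1_S\in P\}.$$
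Taking $P=Q$ gives (8).

In case 2 we use two facts from Barman, Fawzi, and Fermé (2021, Lemma 2.2 and Propositions A.1 and A.3).

- A sum $Y$ of independent Bernoulli variables with total mean $\mu$ has $\mathbb E[U(Y)]\ge\mathbb E[U(\mathrm{Poi}(\mu))]$.
- For every real $\mu\ge0$, we have $\mathbb E[U(\mathrm{Poi}(\mu))]\ge\alpha_UU(\mu)$.

Under independent selection with probabilities $y$, the hit count of genotype $m$ is a sum of independent Bernoulli variables with means $c_{v,m}y_v$. Hence $\bar F_U(y)\ge\alpha_U\Lambda(y)$. By optimality of $y$ and Jensen's inequality, $\Lambda(y)\ge\Lambda(\mathbb 1_{S_4^*})\ge\mathrm{OPT}$. This proves (8).

**Rounding.** Condition on $y$, and let $X$ be given by Theorem 2 for $x=(1-\delta)y$ and $\sigma=\delta$. By submodularity, the second partial derivatives of $\bar F$ are non-positive. So $t\mapsto\bar F(ty)$ is concave, and it vanishes at 0. Therefore
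$$\mathbb E[F(X)]\ge\bar F(x)\ge(1-\delta)\bar F(y).\tag{9}$$

**Truncation.** The function $S\mapsto-e^{\delta|S|}$ is submodular, so Theorem 2 also gives
$$\mathbb E\big[e^{\delta(|X|-k)}\big]\le\exp\big((e^\delta-1)(1-\delta)k-\delta k\big)\le e^{-\delta^2k/2}\le\delta^2.$$
The middle step uses $(1-\delta)e^\delta\le1-\delta^2/2$. Since $z_+\le e^{\delta z}/\delta$ for all real $z$, we obtain $\mathbb E[(|X|-k)_+]\le\delta$.

Let $M=\max_vF(\{v\})$. Singletons are independent in every power of $G$, so $M\le\mathrm{OPT}$. Removing an element costs at most $M$. Truncating $X$ to $k$ elements thus costs at most $\delta\,\mathrm{OPT}$ in expectation.

**Sampling error.** The output of Algorithm 1 is within total variation distance $2nk/(\delta L)\le\delta/k$ of $X$. A truncated set has value in $[0,kM]$, so this costs at most another $\delta\,\mathrm{OPT}$. Combining these losses with (8) and (9),
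$$\mathbb E[F(\hat S)]\ge\big((1-\delta)(\alpha-\delta)-2\delta\big)\mathrm{OPT}\ge(\alpha-\epsilon)\,\mathrm{OPT}.\qquad∎$$

### A.4 Proof of Theorem 4

*Proof sketch.* A vertex is selected if its clock rings before those of its neighbors. Two vertices are positively correlated only through common neighbors. The neighborhood constraints bound the total of these correlations, so hit counts concentrate.

*Proof.* We may assume $\epsilon<1/4$. Let $\delta=\epsilon/3$ and $\ell=\ln(1/\delta)$. If $k<2\ell/\delta^3$, enumerate all designs. Otherwise let $y\ge0$ maximize $\Lambda$ subject to $y(V)\le k$ and $y(N[v])\le1$ for all $v$. The indicator of $S_2^*$ is feasible, so Jensen's inequality gives $\Lambda(y)\ge F_{U_T}(S_2^*)$. Put $x=(1-\delta)y$.

Draw independent exponential variables $E_v$ of rate $x_v$ and $E'_v$ of rate $1-x(N[v])$, where rate 0 gives the value $\infty$. Let $X$ contain $v$ if $E_v<E'_v$ and $E_v<E_u$ for all $u\in N(v)$. Then $X$ is independent. Return $\hat S=X$ if $|X|\le k$, and $\hat S=\emptyset$ otherwise.

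**Moments.** The event that $v\in X$ with $E_v=s$ has density $x_ve^{-s}$, so $\Pr[v\in X]=x_v$. For distinct non-adjacent $u,v$, let $\kappa_{uv}=x(N(u)\cap N(v))\le1$. Then
$$\Pr[u,v\in X]=x_ux_v\int_0^\infty\!\!\int_0^\infty e^{-s-t+\kappa_{uv}\min(s,t)}\,ds\,dt=\frac{2x_ux_v}{2-\kappa_{uv}}\le x_ux_v(1+\kappa_{uv}).$$
Adjacent vertices have non-positive covariance. For each $u$,
$$\sum_{v\notin N[u]}x_v\kappa_{uv}\le\sum_{w\in N(u)}x_w\,x(N(w))\le1.$$
Let $Y=\sum_{v\in X}\xi_v$, where the $\xi_v$ are Bernoulli variables independent of each other and of $X$. The bounds above give
$$\operatorname{Var}(Y)\le2\,\mathbb E[Y].\tag{10}$$

**Overflow.** By (10) and Chebyshev's inequality, $\Pr[|X|\ge k]\le2/(\delta^2k)\le\delta/\ell$. If $v\in X$ and $|X|>k$, then $|X\setminus N[v]|\ge k$. The set $X\setminus N[v]$ is independent of $E_v$. Splitting according to whether $E_v>\ell$ gives
$$\Pr[v\in X,\ |X|>k]\le x_ve^{-\ell}+x_v\ell\,\Pr[|X|\ge k]\le2\delta x_v.\tag{11}$$

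**Value.** Fix a genotype $m$. Independently thin its display indicators to variables $\xi_v\le D_{v,m}$, so that $Y$ has mean $\mu=\min(T,\sum_vc_{v,m}x_v)$. Let $d=T-\mu\ge0$. By (10),
$$\mathbb E[(Y-T)_+]=\frac{\mathbb E|Y-T|-d}2\le\frac{\sqrt{2\mu+d^2}-d}2\le\frac\mu{\sqrt{2T}}.$$
The last step holds because $\sqrt{2/T}\ge1/T$, so that
$$\big(d+\mu\sqrt{2/T}\big)^2=d^2+2\mu\big(d\sqrt{2/T}+\mu/T\big)\ge d^2+2\mu.$$

By (11), $\mathbb E[Y\mathbb 1_{|X|>k}]\le2\delta\mu$. The expected utility of $\hat S$ for genotype $m$ is therefore at least $(1-1/\sqrt{2T}-2\delta)\mu$. Finally, $\mu\ge(1-\delta)U_T(\sum_vc_{v,m}y_v)$. Summing with weights $w(m)$ gives expected value at least $(1-1/\sqrt{2T}-3\delta)\Lambda(y)$. ∎

### A.5 Proof of Theorem 5

*Proof sketch.* Running Shearer's induction with the inequalities reversed shows that weak negative regression forces his condition, after a slight thinning. His tree example violates that condition at a density reached by sets independent in $G^3$. For the square, a six-cycle suffices.

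*Proof.* **Part 1.** Let $G_h$ be the complete binary tree of height $h$. Color its vertices in order of depth. At most five earlier vertices lie within distance three of any vertex: three ancestors, its sibling, and its parent's sibling. So $G_h^3$ has a proper coloring with six colors, and the constant vector $1/6$ is the average of the color classes.

Suppose that for every $h$ there is a random independent set of $G_h$ with these marginals and with weak negative regression. Keep each of its elements independently with probability $0.96$. The resulting set $X'$ has marginals $\lambda=0.16>4/27$. Moreover, $P(W)=\Pr[X'\cap W=\emptyset]$ is positive for every $W$.

The probability that $X'$ avoids a fixed set is a non-increasing function of the original set. Also, $v\in X'$ excludes all neighbors of $v$. For $v\in W$, weak negative regression therefore gives
$$P(W)\le P(W\setminus\{v\})-\lambda P(W\setminus N[v]).$$

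Evaluate $Z$ at the constant weights $\lambda$. We show by induction on $|W|$ that $Z(W)>0$ and that
$$\frac{P(W)}{P(W\setminus\{v\})}\le\frac{Z(W)}{Z(W\setminus\{v\})}\qquad\text{for all }v\in W.$$
Apply the hypothesis while deleting the neighbors of $v$ from $W\setminus\{v\}$ one at a time. This gives the third inequality in
$$0<\frac{P(W)}{P(W\setminus\{v\})}\le1-\lambda\frac{P(W\setminus N[v])}{P(W\setminus\{v\})}\le1-\lambda\frac{Z(W\setminus N[v])}{Z(W\setminus\{v\})}=\frac{Z(W)}{Z(W\setminus\{v\})},$$
which completes the induction.

Now let $r_h=1-Z(G_h)/Z(G_h\setminus\{\text{root}\})$, so that $r_h<1$. Since $Z$ factors over components, (2) gives $r_0=\lambda$ and $r_h=\lambda/(1-r_{h-1})^2$. This sequence increases to a limit $r\in[0,1]$ with $r(1-r)^2=\lambda$. But $r(1-r)^2\le4/27$ on $[0,1]$, a contradiction.

**Part 2.** Let $G$ be the six-cycle and let $x$ be the constant vector $1/3$. This is the average of the three antipodal pairs, each of which is independent in $G^2$. Consider five sets: the even vertices, the odd vertices, and the three antipodal pairs. Let $F(S)$ count how many of them meet $S$.

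An independent set is either an antipodal pair or a subset of one parity class. In both cases $F(S)\le|S|+1$. Hence $\mathbb E[F(X)]\le3$ for every random independent set $X$ with marginals $x$. On the other hand,
$$\bar F(x)=2\cdot\frac{19}{27}+3\cdot\frac59=\frac{83}{27}>3.\qquad∎$$
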